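\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[defi]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Fringe Subtrees Modulo a Congruence]{Distinct Fringe Subtrees Modulo a Congruence and the Entropy of the Spectrum of a Random Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the distinct values of the fringe subtrees of a random tree that is evaluated in an arbitrary algebra. We consider leaf-centric and fixed-size ordinal tree sources that satisfy a regularity condition on their expected subtree counts. For these sources, every congruence satisfies a Shannon--McMillan theorem along a set of sizes of density one. Its entropy rate gives the leading constant for the number of inequivalent fringe subtrees, provided that no tree is equivalent to one of its proper fringe subtrees. For binary search trees and recursive trees this proviso is not needed. We then prove that the adjacency spectrum has linear entropy for uniformly random binary trees and for aperiodic critical Galton--Watson trees with an exponential moment. In particular, almost every labelled tree is cospectral with only an exponentially small fraction of all labelled trees of its size. This is a converse to Schwenk's theorem.
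\end{abstract}

\maketitle

\section{Introduction}

The \emph{minimal DAG} of a rooted tree stores each \emph{fringe subtree}, that is, each node together with everything below it, only once. Its size is well understood for the classical random trees. For a uniformly random binary tree with $n$ leaves it is asymptotic to a constant times $n/\sqrt{\ln n}$ \cite{FSS}. For a random binary search tree it has order $n/\ln n$ \cite{Dev,FGM}, with a constant found by Wagner \cite{Wa}. Seelbach Benkner, Lohrey and Wagner \cite{SLW} proved upper and lower bounds for whole classes of \emph{leaf-centric tree sources} \cite{KYS,ZYK}. They asked what happens for such sources under more general notions of distinctness, and what happens for the \emph{fixed-size ordinal sources} of \cite{MNSW}.

Two subexpressions can be shared whenever they have the same value, even if they differ as trees. The notions of distinctness that allow such sharing are the \emph{congruences}: equivalence relations that are preserved when a subtree is replaced by an equivalent one. Examples are isomorphism, equality modulo a set of identities, and computing the same polynomial. In general there is no formula for the probability of a class, so limit theorems for additive tree functionals do not apply.

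The goal of this work is a theory that needs no such formula. Let $T_n$ be a random tree of size $n$. For a congruence $\equiv$, let $F_n^{\equiv}$ be the number of classes among the fringe subtrees of $T_n$, and let
\[
J(t)=-\ln\Prob(T_{|t|}\equiv t).
\]
We work with \emph{regular} sources (Definition~\ref{def:regular}). Roughly, these produce about $ny(k)$ fringe subtrees of size larger than $k$, spread smoothly over the sizes, where $y$ is regularly varying of index $-\alpha$. Binary search trees, uniform binary trees, critical $\beta$-splitting trees, recursive trees and aperiodic critical Galton--Watson trees with finite variance are regular. Our main results are as follows.
\begin{itemize}
\item[(a)] For a regular source, every congruence has an \emph{entropy rate} $h$: we have $J(T_n)/n\to h$ in $L^1$ along a set of integers of density one (Theorem~\ref{thm:aep}).
\item[(b)] If moreover no tree is equivalent to one of its proper fringe subtrees, then
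\[
\frac{F_n^{\equiv}}{n\,y(\ln n)}\to h^{\alpha}\quad\text{in }L^1
\]
along all integers. For binary search trees and recursive trees this holds for every congruence (Theorem~\ref{thm:count}).
\item[(c)] Call two trees \emph{rooted cospectral} if they have the same adjacency spectrum, both before and after the roots are deleted. This congruence has positive entropy rate for uniform binary trees and for aperiodic critical Galton--Watson trees with an exponential moment (Theorem~\ref{thm:spectrum}(a)).
\item[(d)] In the models of (c) there is a constant $c>0$ such that, with high probability, the ordinary spectrum of $T_n$ is one that has probability at most $e^{-cn}$ (Theorem~\ref{thm:spectrum}(b)). The fringe subtrees of $T_n$ have $\Theta(n/\sqrt{\ln n})$ distinct spectra with high probability (Corollary~\ref{cor:spectra}).
\end{itemize}
Results (a) and (b) answer the two questions of \cite{SLW} for regular sources and the congruences in (b). The gain from identifying equivalent subtrees depends on the congruence through the single number $h$.

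Deciding whether $h>0$ is a separate problem, and most of our work goes into the case of the spectrum. Schwenk \cite{Sch} proved that almost every tree has a cospectral mate, and Matsen and Evans \cite{ME} proved the same for binary trees. Thus the spectrum loses information about a typical tree. Result (d) shows that it retains a linear amount. For example, almost every labelled tree on $n$ vertices shares its spectrum with at most $e^{-cn}n^{n-2}$ labelled trees. We know of no earlier exponential bound of this kind.

\medskip

\paragraph{\bf Related work}
The closest result to (b) is due to Seelbach Benkner and Wagner \cite{SW}. They treat simply generated trees and increasing trees, with the trees of each size partitioned into classes. They assume that typical classes are exponentially unlikely, and obtain upper and lower bounds whose constants differ in general. Wagner \cite{Wa} closed this gap for binary search trees, by a method that also applies to other cases in which $J$ is known to be concentrated. Our proof of (b) from (a) follows his upper bound and the pair-counting lower bound of \cite{RW,SW,SLW}. What is new is that concentration holds automatically. Result (d) verifies the hypothesis of \cite{SW} for the spectrum. For critical $\beta$-splitting trees, Brandenberger, Chin and Mossel \cite{BCM} found the order $n\ln\ln n/\ln n$ for ordered and unordered subtrees; (b) turns these bounds into asymptotic formulas.

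Result (a) is a tree analogue of the Shannon theorem for random walks on groups \cite{Der,KV}, from which we take the idea of using the subadditivity of $J$. The proof of (c) uses a quantitative form of Kesten's connection between nonamenability and spectral gaps \cite{Kes}. It also uses an entropy inequality for sums of random measures. That inequality was suggested by Gilmer's inequality for unions of random sets \cite{Gil}, and its proof uses fingerprints as in the container method \cite{KW}. Finally, Olsson \cite{Ols} showed that the probability that two random plane trees are isomorphic is not exponentially small. So (d) cannot hold for all spectra in all of our models.

\section{Preliminaries}

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $H(X)$ for Shannon entropy, with natural logarithms.

\subsection{Trees and sources}

Trees are finite, rooted and ordered. Each node carries a symbol from a fixed finite alphabet $\Sigma$; for trees without symbols, $|\Sigma|=1$. We treat two settings together. In the \emph{binary} setting every node has zero or two children, and the size $|t|$ is the number of leaves. In the \emph{ordinal} setting degrees are arbitrary, and $|t|$ is the number of nodes. In both settings a tree of size $n$ has at most $2n$ nodes, and for some constant $b$ there are at most $e^{bx}$ trees of size at most $x$.

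The fringe subtree at a node $v$ is $t[v]$, and the \emph{size of $v$} is $|t[v]|$. We write $a(t_1,\dots,t_d)$ for the tree with root symbol $a$ and \emph{branches} $t_1,\dots,t_d$. Its \emph{split} is $(a;|t_1|,\dots,|t_d|)$.

A \emph{source} $\sigma$ gives, for each $n$, a probability distribution $\sigma_n$ on the splits of trees of size $n$. To generate $T_n$, draw a split from $\sigma_n$ and generate the branches independently in the same way. For $|\Sigma|=1$ these are the leaf-centric sources and the fixed-size ordinal sources. We often use the \emph{branching property}: if splits are exposed from the root downwards, then the unexposed fringe subtrees are conditionally independent, and one of size $k$ is distributed as $T_k$.

Let $X_{n,k}$ be the number of nodes of $T_n$ of size $k$, let $Y_{n,k}$ be the number of nodes of size larger than $k$, and let $W_{n,k}$ be the number of nodes whose parent has size larger than $k$. For $n>K\ge1$, \emph{cutting at level $K$} means exposing the splits of all nodes of size larger than $K$. The unexposed fringe subtrees are called \emph{blocks}. There are at most $W_{n,K}$ of them, and their total size is at most $n$.

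\subsection{Regular sources}

\begin{defi}\label{def:regular}
Let $y:[1,\infty)\to(0,\infty)$ be continuous and regularly varying of index $-\alpha<0$. A source is \emph{regular} with respect to $y$ if there are $C,\delta>0$ such that
\begin{itemize}
\item[(R1)] $\E Y_{n,k}\le Cny(k)$ for all $n,k\ge1$,
\item[(R2)] $\E X_{n,k}\sim\alpha ny(k)/k$ whenever $k\to\infty$ and $n/k\to\infty$,
\item[(R3)] $\E W_{n,k}\le Cnk^{-\delta}$ for all $n,k\ge1$.
\end{itemize}
A source has \emph{no dominant branch} if
\[
\lim_{\eta\to0}\limsup_{k\to\infty}\Prob\big(T_k\text{ has a branch of size larger than }(1-\eta)k\big)=0.
\]
\end{defi}

In the binary setting $W_{n,k}=2Y_{n,k}$, so (R3) follows from (R1). Adding independent random symbols to the nodes does not affect these conditions.

\begin{example}
For binary search trees, $\E X_{n,k}=2n/(k(k+1))$ for $k<n$, so $y(k)=2/k$. For recursive trees, $\E X_{n,k}=n/(k(k+1))$ for $k<n$, so $y(k)=1/k$. Here (R3) holds because the root of $T_k$ has expected degree at most $1+\ln k$. In both models a branch of size larger than $(1-\eta)k$ has limiting probability $\mathcal O(\eta)$, so there is no dominant branch.
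\end{example}

\begin{example}\label{ex:gw}
Let $\xi$ be an offspring distribution with mean one and finite variance $\mathbb V(\xi)$. Assume it is \emph{aperiodic}: the $d$ with $p_d=\Prob(\xi=d)>0$ have greatest common divisor one. Let $\tau$ be the Galton--Watson tree, $q_k=\Prob(|\tau|=k)$, and let $T_n$ be $\tau$ conditioned on $|\tau|=n$. We ignore the finitely many sizes that cannot occur. Let $S_m$ be a sum of $m$ independent copies of $\xi$. By the Otter--Dwass formula and the local limit theorem (see \cite{Jan12}), $d$ independent copies of $\tau$ have $m\ge1$ nodes in total with probability
\begin{equation}\label{eq:forest}
q_{d,m}=\frac dm\Prob(S_m=m-d)\le Cdm^{-3/2},
\end{equation}
and $q_k\sim(2\pi\mathbb V(\xi))^{-1/2}k^{-3/2}$. By \cite[Lemmas~5.1 and~5.2]{Jan16},
\begin{equation}\label{eq:X}
\E X_{n,k}=nq_k\frac{\Prob(S_{n-k}=n-k)}{\Prob(S_n=n-1)}\le\frac{Cn^{3/2}}{k^{3/2}(n-k+1)^{1/2}},
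\end{equation}
and the quotient of probabilities tends to one if $k/n\to0$. This gives (R1) and (R2) with $y(k)=\sqrt{2/(\pi\mathbb V(\xi)k)}$. The root of $T_k$ has degree $d\ge1$ with probability
\begin{equation}\label{eq:degree}
p_dq_{d,k-1}/q_k\le Cdp_d .
\end{equation}
So its expected degree is bounded, and (R3) follows. Poisson and geometric $\xi$ give uniform labelled trees and uniform plane trees.

For uniform binary trees, $\E X_{n,k}=(n-k+1)C_{n-k}C_{k-1}/C_{n-1}$, where $C_j$ is the $j$-th Catalan number. This source is regular with $y(k)=2/\sqrt{\pi k}$.
\end{example}

\begin{example}
In the critical $\beta$-splitting model, the split $(i,n-i)$ has probability $n/(2\omega_ni(n-i))$, where $\omega_n=\sum_{j<n}1/j$. By \cite[(4.5), (5.2) and Lemma~6.1]{AJ}, for $k\ge2$,
\[
\E X_{n,k}=\frac{n\omega_k}{k}\binom{n-1}{k-1}\int_0^1x^{k-1}(1-x)^{n-k}\Big(\frac6{\pi^2x}+r(x)\Big)\,\mathrm dx,
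\]
where $r$ is integrable on $(0,1)$ and bounded on $(0,1/2)$. For $k\le n/4$ this equals
\[
\frac{n\omega_k}{k}\Big(\frac{6}{\pi^2(k-1)}+\mathcal O(1/n)\Big).
\]
For large $n$, a node of size larger than $n/4$ has two branches of size at least $n/16$ with probability at least $c/\ln n$. A tree of size $n$ has at most $16$ nodes with two such branches, so $\E Y_{n,n/4}=\mathcal O(\ln n)$. Hence the source is regular with $y(k)=6\ln(k+1)/(\pi^2k)$.
\end{example}

\begin{lemma}\label{lem:Y}
For a regular source and fixed $a>0$, we have $Y_{n,a\ln n}/(ny(\ln n))\to a^{-\alpha}$ in $L^1$.
\end{lemma}

\begin{proof}
Sum (R2) over the sizes in $(k,Mk]$, use (R1) for larger sizes, and let $M\to\infty$. This gives $\E Y_{m,k}\sim my(k)$ whenever $k\to\infty$ and $m/k\to\infty$. Together with (R1), it shows that for each $\varepsilon>0$, all large $k$ and all $m$,
\[
\E Y_{m,k}\le(1+\varepsilon)my(k)+C_\varepsilon ky(k).
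\]
Put $k=a\ln n$ and cut at level $K=\sqrt n$. At most $W_{n,K}$ of the nodes counted by $Y_{n,k}$ lie outside the blocks. The number inside the blocks has conditional mean at most $(1+\varepsilon)ny(k)+C_\varepsilon ky(k)W_{n,K}$ and conditional variance at most $4nK$. By (R3), $\E(Y_{n,k}-ny(k))^+=o(ny(k))$. Since $\E Y_{n,k}\sim ny(k)$ and $y(k)\sim a^{-\alpha}y(\ln n)$, the lemma follows.
\end{proof}

\subsection{Congruences}

An equivalence relation $\equiv$ on trees is a \emph{congruence} if $t_i\equiv t_i'$ for all $i$ implies $a(t_1,\dots,t_d)\equiv a(t_1',\dots,t_d')$. Equivalently, $t\equiv t'$ means that $t$ and $t'$ have the same value in some fixed algebra. A congruence is \emph{acyclic} if no tree is equivalent to one of its proper fringe subtrees. This holds in particular if equivalent trees have equal size.

With $J$ as in the introduction, $H_n=\E J(T_n)\le bn$ is the entropy of the class of $T_n$. The \emph{entropy rate} is $h=\limsup_nH_n/n$.

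\section{The Entropy Rate of a Congruence}

\begin{theorem}\label{thm:aep}
For every regular source and every congruence,
\begin{itemize}
\item[(a)] $\E(J(T_n)-hn)^+=o(n)$, and
\item[(b)] $\E|J(T_n)/n-h|\to0$ as $n\to\infty$ along a set of density one.
\end{itemize}
\end{theorem}

We first show that the top of the tree carries little information. For a node $v$ of size $k$, let $\sigma(v)$ be the probability of the split of $T_n[v]$ under $\sigma_k$. Let $I_{n,K}$ be the sum of $-\ln\sigma(v)$ over all nodes of size larger than $K$.

\begin{lemma}\label{lem:top}
For a regular source, $\varepsilon_K:=\limsup_n\E I_{n,K}/n$ tends to zero as $K\to\infty$.
\end{lemma}

\begin{proof}
The quantity $\E I_{n,K}$ is the entropy of the data exposed by cutting at level $K$. Given $W_{n,K}=w$, these data are determined by a tree with $w+1$ nodes and by the sizes of the $\ell\le w$ blocks at its leaves. There are at most $(4|\Sigma|)^{w+1}$ such trees. For each there are at most $\binom n\ell\le\lambda^{-w}e^{\lambda n}$ choices of sizes, for any $\lambda\in(0,1]$. Thus
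\[
\E I_{n,K}\le\ln(2n)+(1+\E W_{n,K})\ln(4|\Sigma|/\lambda)+\lambda n.
\]
Take $\lambda=K^{-\delta}$ and use (R3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aep}]
Let $t=a(t_1,\dots,t_d)$ have size $k$. If $T_k$ has the same split as $t$ and its branches are equivalent to $t_1,\dots,t_d$, then $T_k\equiv t$. Hence $J(t)\le-\ln\sigma(\text{root})+\sum_iJ(t_i)$. Now let $\mathcal B$ be a set of nodes of $T_n$ that meets every root-to-leaf path exactly once, and suppose that all nodes above $\mathcal B$ have size larger than $K$. Iterating the inequality gives
\begin{equation}\label{eq:subadd}
J(T_n)\le I_{n,K}+\sum_{v\in\mathcal B}J(T_n[v]).
\end{equation}
Fix $\varepsilon>0$, and choose $C_\varepsilon$ with $H_k\le(h+\varepsilon)k+C_\varepsilon$ for all $k$.

(a) Let $\mathcal B$ consist of the roots of the blocks at level $K$. Given the exposed data, the sum in \eqref{eq:subadd} has at most $n$ independent terms, each bounded by a constant depending on $K$. Its conditional mean is at most $(h+\varepsilon)n+C_\varepsilon W_{n,K}$. Therefore
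\[
\limsup_n\frac1n\E(J(T_n)-hn)^+\le\varepsilon+C_\varepsilon CK^{-\delta}+\varepsilon_K .
\]
Let $K\to\infty$ and then $\varepsilon\to0$.

(b) Fix $\eta>0$. Put $B=\{k:H_k<(h-\eta)k\}$ and $B_K=B\cap(K,2K]$. For $n>2K$, let $\mathcal B$ consist of the first node on each path whose size is at most $K$ or lies in $B_K$. Let $N$ be the number of nodes of $\mathcal B$ with size in $B_K$. Taking expectations in \eqref{eq:subadd} gives
\begin{equation}\label{eq:defect}
H_n\le\E I_{n,K}+(h+\varepsilon)n+C_\varepsilon\E W_{n,K}-\eta K\,\E N .
\end{equation}
Every node with size in $B_K$ lies in the fringe subtree of one of these $N$ nodes. By (R1),
\[
\sum_{k\in B_K}\E X_{n,k}\le\E N\cdot\max_{m\le2K}\E Y_{m,K}\le2CKy(K)\,\E N .
\]
By (R2), the left-hand side is at least $c|B_K|ny(K)/K$ when $K$ and $n/K$ are large. Hence $K\,\E N\ge cn|B_K|/K$. Insert this into \eqref{eq:defect}, and let $n\to\infty$ along a sequence with $H_n/n\to h$. We obtain
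\[
c\eta|B_K|/K\le\varepsilon+C_\varepsilon CK^{-\delta}+\varepsilon_K .
\]
So $|B_K|=o(K)$, and $B$ has density zero. As $\eta$ is arbitrary, $H_n/n\to h$ along a set of density one. The claim now follows from (a) and
\begin{equation}\label{eq:abs}
\E|J(T_n)-hn|=2\E(J(T_n)-hn)^++hn-H_n .
\end{equation}
\end{proof}

Exceptional sizes have to be allowed, since a congruence may identify all trees of size $n$ for each $n$ in a sparse set.

\section{The Number of Inequivalent Fringe Subtrees}

\begin{theorem}\label{thm:count}
Let $\sigma$ be regular with respect to a function $y$ of index $-\alpha$, and let $\equiv$ be a congruence with entropy rate $h$. Suppose that $\equiv$ is acyclic, or that $\sigma$ has no dominant branch, or that $h=0$. Then
\[
\frac{F_n^{\equiv}}{n\,y(\ln n)}\to h^\alpha\quad\text{in }L^1 .
\]
\end{theorem}

\begin{proof}
Put $s_n=ny(\ln n)=n^{1-o(1)}$. Fix $\varepsilon>0$. Call a tree $t$, and a node with fringe subtree $t$, \emph{typical} if $|J(t)-h|t||\le\varepsilon|t|$. The typical trees of size $k$ lie in at most $e^{(h+\varepsilon)k}$ classes, and $T_k$ belongs to each of these with probability at most $e^{-(h-\varepsilon)k}$. For fixed $0<a<a'$, the expected number of atypical nodes with size in $(a\ln n,a'\ln n]$ is at most
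\begin{equation}\label{eq:atypical}
\frac{C_{a,a'}s_n}{\ln n}\sum_{k\le a'\ln n}\Prob(T_k\text{ is atypical})=o(s_n),
\end{equation}
by (R2) and Theorem~\ref{thm:aep}(b).

\emph{Upper bound.} Choose $a$ and $\varepsilon$ with $a(h+\varepsilon)<1$. The nodes of size at most $(\ln n)/(2b)$ contribute at most $\sqrt n$ classes. The typical nodes of size at most $a\ln n$ contribute at most $n^{a(h+\varepsilon)}a\ln n=o(s_n)$ classes. By \eqref{eq:atypical}, $F_n^{\equiv}$ is at most $Y_{n,a\ln n}$ plus a term of expectation $o(s_n)$. Apply Lemma~\ref{lem:Y} and let $a$ increase to $1/h$, or to $\infty$ if $h=0$. This gives $\E(F_n^{\equiv}/s_n-h^\alpha)^+\to0$, which settles the case $h=0$.

\emph{Lower bound.} Let $h>0$, fix $a'>a>1/h$, and take $\varepsilon$ so small that $a(h-\varepsilon)>1$. Call a node \emph{good} if it is typical and has size in $(a\ln n,a'\ln n]$. By Lemma~\ref{lem:Y} and \eqref{eq:atypical}, the number of good nodes divided by $s_n$ tends to $a^{-\alpha}-a'^{-\alpha}$ in $L^1$. Discard a good node $v$ if $T_n[v]\equiv T_n[w]$ for a good node $w$ such that
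\begin{itemize}
\item[(i)] $T_n[v]$ and $T_n[w]$ are disjoint, or
\item[(ii)] $w$ is a proper descendant of $v$.
\end{itemize}
The remaining good nodes represent distinct classes.

Disjoint fringe subtrees are independent given their positions and sizes. There are at most $4n^2$ pairs of nodes, so the expected number discarded by (i) is at most $4n^{2-a(h-\varepsilon)}=o(s_n)$.

Case (ii) does not occur if $\equiv$ is acyclic. Suppose instead that $\sigma$ has no dominant branch. By (R2), the nodes of a size $k\in(a\ln n,a'\ln n]$ that have a branch larger than $(1-\eta)k$ make up an arbitrarily small multiple of $s_n$ in expectation, if $\eta$ is small. This bound does not depend on $\varepsilon$. Any other node of size $k$ that is discarded by (ii) is typical and equivalent to a typical tree of size at most $(1-\eta)k$. The probability that $T_k$ has these two properties is at most
\[
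k\,e^{(h+\varepsilon)(1-\eta)k}e^{-(h-\varepsilon)k}.
\]
This tends to zero if $\varepsilon$ is small in terms of $\eta$. Finally let $a\downarrow1/h$ and $a'\to\infty$.
\end{proof}

\begin{example}
For every congruence, binary search trees have $(2h+o(1))\,n/\ln n$ inequivalent fringe subtrees, and recursive trees have $(h+o(1))\,n/\ln n$. For every acyclic congruence, uniform binary trees and critical $\beta$-splitting trees have
\[
\Big(2\sqrt{h/\pi}+o(1)\Big)\frac n{\sqrt{\ln n}}
\qquad\text{and}\qquad
\Big(\frac{6h}{\pi^2}+o(1)\Big)\frac{n\ln\ln n}{\ln n},
\]
respectively. These formulas hold in expectation and in probability, with $h$ depending on the source. Equality of uniform binary trees has $h=\ln4$, which recovers the constant of \cite{FSS}.
\end{example}

\section{Cospectral Trees}

From now on $|\Sigma|=1$. Let $P_t(z)$ be the characteristic polynomial of the adjacency matrix of $t$, and let $Q_t(z)$ be that of $t$ with its root deleted. Let $\mu_t$ be the spectral measure at the root. It has at most one atom per node, and its $r$-th moment is the number of closed walks of length $r$ from the root. Its transform is the \emph{resolvent}
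\[
R_t(z)=\frac{Q_t(z)}{P_t(z)}=\int\frac{\mathrm d\mu_t(\theta)}{z-\theta},
\]
whose poles are the atoms of $\mu_t$. If $t$ has branches $t_1,\dots,t_d$, then the Schur complement formula gives
\begin{equation}\label{eq:rec}
R_t=\frac1{z-R_{t_1}-\dots-R_{t_d}},\qquad Q_t=P_{t_1}\cdots P_{t_d}.
\end{equation}
Hence \emph{rooted cospectrality}, defined by $(P_t,Q_t)=(P_{t'},Q_{t'})$, is a congruence. So is the coarser \emph{walk equivalence}, defined by $|t|=|t'|$ and $R_t=R_{t'}$. Both are acyclic.

\begin{theorem}\label{thm:spectrum}
Let $T_n$ be a uniformly random binary tree, or a conditioned Galton--Watson tree whose offspring distribution is aperiodic, has mean one and satisfies $\E e^{s\xi}<\infty$ for some $s>0$.
\begin{itemize}
\item[(a)] Rooted cospectrality has entropy rate $h_{\mathrm{sp}}>0$, and $J(T_n)/n\to h_{\mathrm{sp}}$ in $L^1$ as $n\to\infty$, without exceptional sizes.
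\item[(b)] There is $c>0$ such that, with probability tending to one, $T_n$ is a tree $t$ with $\Prob(P_{T_n}=P_t)\le e^{-cn}$.
\end{itemize}
\end{theorem}

\begin{cor}\label{cor:spectra}
In these models, the number of rooted cospectrality classes among the fringe subtrees of $T_n$ is asymptotic to $\sqrt{h_{\mathrm{sp}}}\,ny(\ln n)$, in expectation and in probability. The number of distinct spectra among them is $\Theta(n/\sqrt{\ln n})$ with high probability.
\end{cor}

\begin{proof}
The first claim and the upper bound in the second follow from Theorem~\ref{thm:count}. For the lower bound, put $a=2/c$. Call a node good if its size $k$ lies in $(a\ln n,2a\ln n]$ and its spectrum has probability at most $e^{-ck}$ under the law of $T_k$. By Lemma~\ref{lem:Y} and Theorem~\ref{thm:spectrum}(b), there are $\Omega(n/\sqrt{\ln n})$ good nodes with high probability. Distinct cospectral fringe subtrees are disjoint. So the expected number of cospectral pairs of good nodes is at most $4n^{2-ac}=4$.
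\end{proof}

By \eqref{eq:rec}, $R_t$ reveals only the sum of the measures $\mu_{t_i}$. We will show that two large independent random trees share few poles, and deduce that such a sum can be separated with a small relative loss of entropy. These losses are summable over all scales.

\subsection{Galton--Watson estimates}

In the rest of this section, size always means number of nodes. A uniform binary tree is then a conditioned Galton--Watson tree with $p_0=p_2=1/2$, and only odd sizes occur. This change halves entropy rates. All statements refer to sizes that occur. For these, $q_k$ has exact order $k^{-3/2}$, and the bounds \eqref{eq:forest}--\eqref{eq:degree} hold in both cases.

A branch is \emph{heavy} if it contains more than half of the nodes of the tree. Follow heavy branches from the root of $T_k$, and let $K_0=k,K_1,K_2,\dots$ be the sizes along this \emph{heavy path}. We set $K_i=0$ once the path has ended.

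\begin{lemma}\label{lem:gw}
The following hold for large $k$, with (i) and (iv) valid for all $k$.
\begin{itemize}
\item[(i)] For $j\le k/2$, the expected number of branches of $T_k$ of size $j$ is $\mathcal O(j^{-3/2})$. For $i,j\le k/3$, the expected number of pairs of distinct branches of sizes $i$ and $j$ is $\mathcal O((ij)^{-3/2})$.
\item[(ii)] With probability $\Omega(k^{-1/2})$, two branches have size at least $k/4$.
\item[(iii)] With probability $1-\mathcal O(k^{-2})$, every node has at most $\ln^2k$ children. In that case, all eigenvalues of all subtrees lie in $[-2\ln k,2\ln k]$.
\item[(iv)] For $L,m\ge1$, we have $\Prob(K_L<k-m)=\mathcal O(L/\sqrt m)$.
\end{itemize}
\end{lemma}

\begin{proof}
The two expectations in (i) equal
\[
\frac{q_j}{q_k}\sum_ddp_d\,q_{d-1,k-1-j}\qquad\text{and}\qquad\frac{q_iq_j}{q_k}\sum_dd(d-1)p_d\,q_{d-2,k-1-i-j}.
\]
Apply \eqref{eq:forest}; the case of bounded $k$ is trivial.

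For (ii), fix $d\ge2$ with $p_d>0$. Consider trees with $d-2$ branches that are leaves and two further branches of size at least $k/4$. There are $\Omega(k)$ choices for the two sizes, each of probability $\Omega(k^{-3/2})$.

The first part of (iii) follows from \eqref{eq:degree}, the exponential moment and a union bound over the nodes. The second holds because a tree of maximum degree at most $\Delta\ge2$ has spectral radius at most $2\sqrt{\Delta-1}$.

For (iv), $K_i-K_{i+1}$ is at most one plus the total size of the branches that are not heavy. By (i), $\E\min\{K_i-K_{i+1},m\}=\mathcal O(\sqrt m)$. Sum over $i<L$ and use Markov's inequality.
\end{proof}

\subsection{Poles of the resolvent}

For a forest $f$, let $R_f$ be the sum of the resolvents of its trees. We regard the values of resolvents at real points as elements of $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. If $\theta\in\mathbb R$ is not a pole of $R_f$, then
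\[
g_f(x)=\frac1{\theta-R_f(\theta)-x}
\]
is a bijection of $\widehat{\mathbb R}$. A \emph{random step} consists of a degree $d$ chosen with probability $dp_d$, a uniformly chosen position among the $d$ children, and a \emph{side forest} of $d-1$ independent copies of $\tau$ at the other positions. Fix $d_0\ge2$ with $p_{d_0}>0$, and put $Z=\{0,\pm\sqrt{d_0}\}$.

\begin{lemma}\label{lem:gap}
Let $M\ge1$, $\theta\in[-M,M]\setminus Z$ and $x,x'\in\widehat{\mathbb R}$. Let $f_1,\dots,f_L$ be the side forests of independent random steps. The probability that $\theta$ is a pole of no $R_{f_i}$ and that $g_{f_1}\circ\dots\circ g_{f_L}(x)=x'$ is at most $C\exp(-cLM^{-6})$. The constants depend only on $\xi$.
\end{lemma}

\begin{proof}
Bijections of $\widehat{\mathbb R}$ act as unitary operators on $\ell^2(\widehat{\mathbb R})$, taken with counting measure. Let $U_r$ be the operator of $x\mapsto x+r$, and let $V$ be that of $x\mapsto1/(\theta-x)$. For a random side forest $f$, put
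\[
B=\E\big[U_{R_f(\theta)};\ \theta\text{ is not a pole of }R_f\big].
\]
The probability in question is a matrix entry of $(VB)^L$. So it suffices to show that $\|BVB\|\le1-cM^{-6}$.

Consider the side forest of $d_0-1$ leaves, and the one obtained from it by replacing a leaf with a star that has $d_0$ leaves. Both have probability at least some $p>0$. Their resolvents at $\theta$ are finite numbers $r$ and $r+a$, where
\[
a=\frac{\theta}{\theta^2-d_0}-\frac1\theta=\frac{d_0}{\theta(\theta^2-d_0)},\qquad|a|\ge\frac1{2M^3}.
\]
Put $A=(I+U_a)/2$ and $V'=U_rV$. Then $B-2pAU_r$ has norm at most $1-2p$, and hence
\[
\|BVB\|\le1-4p^2\big(1-\|AV'A\|\big).
\]
Let $N=\lceil3/|a|\rceil\le7M^3$ and $\varepsilon=(60N)^{-2}$. We show that $\|AV'A\|^2\le1-\varepsilon$, which completes the proof.

Suppose that $\|AV'A\varphi\|^2>1-\varepsilon$ for a unit vector $\varphi$. Put $\psi=A\varphi$ and $\psi'=V'\psi$. We have $\|Au\|^2=\|u\|^2-\|u-U_au\|^2/4$ for every $u$, and $A$ commutes with $U_a$. It follows that $\|u-U_au\|\le2\sqrt\varepsilon$ for both $u=\psi$ and $u=\psi'$.

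Let $\mathcal I$ be a closed interval of length two. The four intervals $\mathcal I+jNa$, $0\le j\le3$, are disjoint, so $u$ has norm at most $1/2$ on one of them. Its norm on $\mathcal I$ is therefore at most $1/2+6N\sqrt\varepsilon=0.6$. The map $x\mapsto r+1/(\theta-x)$ sends the complement of $[\theta-1,\theta+1]$ in $\widehat{\mathbb R}$ into $[r-1,r+1]$. Thus
\[
1-\varepsilon<\|\psi\|^2\le\|\psi1_{[\theta-1,\theta+1]}\|^2+\|\psi'1_{[r-1,r+1]}\|^2\le0.72,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:poles}
For all large $k$ the following hold.
\begin{itemize}
\item[(i)] $H(\mu_{T_k})\ge k^{1/3}$.
\item[(ii)] If $\mathcal C\subseteq\mathbb R$ is a fixed set with $|\mathcal C|\le\exp(k^{0.01})$, then
\[
\Prob\big(|\mathcal C\cap\supp\mu_{T_k}|>k^{0.07}\big)\le Ck^{-0.01}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $1\le m<k/2$, and let $\mathcal E$ be the event $K_L\ge k-m$. On $\mathcal E$, the tree $T_k$ consists of the first $L$ steps of the heavy path, with side forests $f_1,\dots,f_L$, and a fringe subtree $t$ of size $k-s$ for some $1\le s\le m$. The probability of one such outcome is $\Prob(\tau=t)/q_k$ times the probability that $L$ random steps produce the given steps. If $\theta$ is a pole of no $R_{f_i}$, then $R_{T_k}(\theta)=g_{f_1}\circ\dots\circ g_{f_L}(R_t(\theta))$ by \eqref{eq:rec}. Apply Lemma~\ref{lem:gap} for each $t$, and sum using $q_{k-s}/q_k=\mathcal O(1)$. For $\theta\in[-M,M]\setminus Z$ and $x\in\widehat{\mathbb R}$, this gives
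\begin{equation}\label{eq:anti}
\Prob\big(\mathcal E,\ \theta\text{ is a pole of no }R_{f_i},\ R_{T_k}(\theta)=x\big)\le Cm\exp(-cLM^{-6}).
\end{equation}
Take $M=1+2\ln k$. Let $\mathcal G$ be the intersection of $\mathcal E$ with the event in Lemma~\ref{lem:gw}(iii).

For (i), take $\theta=M$, $L=\lceil k^{2/5}\rceil$ and $m=\lfloor k/3\rfloor$. Then $\Prob(\mathcal G)\to1$ by Lemma~\ref{lem:gw}, and on $\mathcal G$ the point $\theta$ is a pole of no $R_{f_i}$. By \eqref{eq:anti}, the entropy of $R_{T_k}(\theta)$ is at least $ck^{2/5}/\ln^6k$.

For (ii), take $L=\lceil k^{0.02}\rceil$ and $m=\lfloor k^{0.06}\rfloor$. Then $\mathcal G$ fails with probability $\mathcal O(k^{-0.01})$. Sum \eqref{eq:anti} with $x=\infty$ over all $\theta\in\mathcal C\cap[-M,M]\setminus Z$; the total is $o(k^{-1})$. Outside these exceptional events, every pole of $R_{T_k}$ in $\mathcal C$ lies in $Z$ or is a pole of some $R_{f_i}$. There are at most $m+3$ such points.
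\end{proof}

\subsection{Separating a sum of two measures}

In the next lemma nothing is assumed about the distribution of the tree that defines $\mu$.

\begin{lemma}\label{lem:separate}
Let $k\ge2$ and $D\ge1$ be integers, and let $\lambda,\rho>0$. Let $\mu=\mu_T$ for a random tree $T$ with at most $k$ nodes. Let $\nu$ be an independent random positive measure with finitely many possible values, each supported on at most $k$ points. Suppose that $\Prob(|\mathcal C\cap\supp\nu|>D)\le\rho$ for every fixed set $\mathcal C$ with $|\mathcal C|\le ke^\lambda$. Then, with an absolute constant $C$,
\[
H(\mu\mid\mu+\nu)\le\Big(\rho+\frac{\ln(2k)}\lambda\Big)H(\mu)+CD^2\ln k .
\]
\end{lemma}

\begin{proof}
Put $S=\supp\mu$. Let $\iota$ be minus the logarithm of the probability of the observed value of $\mu$, so that $\E\iota=H(\mu)$. For a sequence $\Phi=(\theta_1,\dots,\theta_r)$ that is contained in $S$ with positive probability, define
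\[
\mathcal C(\Phi)=\{\theta:\Prob(\theta\in S\mid\theta_1,\dots,\theta_r\in S)>e^{-\lambda}\}.
\]
Since $|S|\le k$, we have $|\mathcal C(\Phi)|\le ke^\lambda$.

Given the value of $\mu$, start with the empty sequence $\Phi$. As long as $S\not\subseteq\mathcal C(\Phi)$, append to $\Phi$ the smallest element of $S\setminus\mathcal C(\Phi)$. The appended elements are distinct, so the process stops after $r\le k$ steps. Each step multiplies the probability that $S$ contains the current sequence by at most $e^{-\lambda}$. This probability never falls below $e^{-\iota}$, so $r\le\iota/\lambda$. The entries of $\Phi$ are among the at most $2k$ atoms of $\mu+\nu$. Hence
\[
H(\Phi\mid\mu+\nu)\le\ln(k+1)+\ln(2k)H(\mu)/\lambda .
\]

The final set $\mathcal C=\mathcal C(\Phi)$ contains $S$. It is a function of $\mu$, so it is independent of $\nu$. The indicator $E$ of the event $|\mathcal C\cap\supp\nu|>D$ therefore satisfies $\Prob(E=1\mid\mu)\le\rho$. Let $w$ be the list of the moments of $\mu$ of orders $0,\dots,2D-1$. The $j$-th moment is an integer in $[0,k^j]$, so $H(w)\le CD^2\ln k$.

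If $E=0$, then $\mu+\nu$, $\Phi$ and $w$ determine $\mu$. Indeed, they determine $(\mu+\nu)|_{\mathcal C}=\mu+\nu|_{\mathcal C}$, and hence the first $2D$ moments of $\nu|_{\mathcal C}$. A measure with at most $D$ atoms is determined by these moments, because Vandermonde matrices are invertible.

For the event $E=1$, Gibbs' inequality gives
\[
\Prob(E=1)H(\mu\mid E=1)\le\E[\iota E]\le\rho H(\mu).
\]
The conditional entropy $H(\mu\mid\mu+\nu)$ is at most the sum of this term, $H(\Phi\mid\mu+\nu)$, $H(w)$ and $H(E)\le\ln2$.
\end{proof}

\begin{cor}\label{cor:add}
Let $k$ be large, and let $\mu$ be as in Lemma~\ref{lem:separate}. Let $\nu$ be independent of $\mu$ and a sum of at most $\ln^2k$ independent measures $\mu_{T_{j_i}}$, where $j_i\ge\sqrt k$ and $\sum_ij_i\le k$. Then
\[
H(\mu+\nu)\ge H(\nu)+(1-k^{-1/400})H(\mu)-k^{0.15}.
\]
\end{cor}

\begin{proof}
Take $\lambda=k^{1/300}$, so that $ke^\lambda\le\exp(j_i^{0.01})$ for all $i$. By Lemma~\ref{lem:poles}(ii), Lemma~\ref{lem:separate} applies with $D=\lceil k^{0.07}\ln^2k\rceil$ and $\rho=Ck^{-1/200}\ln^2k$. By independence, $H(\mu+\nu)=H(\mu)+H(\nu)-H(\mu\mid\mu+\nu)$.
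\end{proof}

\subsection{The rooted spectrum}

\begin{lemma}\label{lem:linear}
There is $c_0>0$ such that $H(\mu_{T_k})\ge c_0k$ for all large $k$.
\end{lemma}

\begin{proof}
Write $H_k=H(\mu_{T_k})$ and $\kappa=1/500$. Let $k_1\ge k_2\ge\cdots$ be the sizes of the branches of $T_k$. Let $\mathcal D$ be the event that there are at most $\ln^2k$ branches; on $\mathcal D$ we have $k_1\ge\sqrt k$ for large $k$.

By \eqref{eq:rec}, $\mu_{T_k}$ determines the sum of the measures of the branches. Condition on the split and on all branches of size less than $\sqrt k$. This does not increase entropy. On $\mathcal D$, add the measures of the other branches one at a time and apply Corollary~\ref{cor:add}. Each of them has entropy at least $k^{1/6}$ by Lemma~\ref{lem:poles}(i), which absorbs the term $k^{0.15}$. For large $k$ we obtain
\begin{equation}\label{eq:entropy-rec}
H_k\ge\E\Big[H_{k_1}+(1-k^{-\kappa})\sum_{i\ge2,\ k_i\ge\sqrt k}H_{k_i};\ \mathcal D\Big].
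\end{equation}

Put $\gamma=1-\kappa/2$ and $\phi(j)=j+j^\gamma\le2j$. Replace $H$ by $\phi$ on the right-hand side of \eqref{eq:entropy-rec}. Since $k_i\le k/2$ for $i\ge2$, Lemma~\ref{lem:gw}(i) and (iii) show that the result is at least
\[
\E\sum_i\phi(k_i)-\mathcal O(k^{1/4})-\mathcal O(k^{1/2-\kappa}).
\]
We always have $\sum_ik_i=k-1$ and $\sum_ik_i^\gamma\ge(k-1)^\gamma$. If $k_2\ge k/4$, then strict concavity gives $\sum_ik_i^\gamma\ge(k-1)^\gamma+ck^\gamma$. By Lemma~\ref{lem:gw}(ii),
\[
\E\sum_i\phi(k_i)\ge\phi(k)-2+ck^{1/2-\kappa/2}.
\]
The last term dominates the errors. So for all $k\ge K$, with $K$ large enough, the right-hand side of \eqref{eq:entropy-rec} with $\phi$ in place of $H$ is at least $\phi(k)$.

By Lemma~\ref{lem:poles}(i), we may also assume that $H_j>0$ for $j\ge\sqrt K$. Choose $c_0>0$ with $H_j\ge c_0\phi(j)$ for $\sqrt K\le j\le K$. Induction with \eqref{eq:entropy-rec} extends this inequality to all $j>K$.
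\end{proof}

\begin{lemma}\label{lem:alln}
Both rooted cospectrality and walk equivalence have a positive entropy rate $h$ and satisfy $J(T_n)/n\to h$ in $L^1$, without exceptional sizes.
\end{lemma}

\begin{proof}
Positivity follows from Lemma~\ref{lem:linear}, since both classes determine $\mu_t$. By Theorem~\ref{thm:aep}(a) and \eqref{eq:abs}, it remains to show that $\liminf H_n/n\ge h$.

By \eqref{eq:rec}, the class of a tree together with all branches but one determines the class of the remaining branch. Conditioning on the split and on the branches that are not heavy gives $H_n\ge\E H_{K_1}$, where $H_0=0$. By iteration, $H_n\ge\E H_{K_i}$ for every $i$.

Fix $0<\varepsilon<\min\{h,1/2\}$. The set $B=\{k:H_k<(h-\varepsilon)k\}$ has density zero by Theorem~\ref{thm:aep}. By \eqref{eq:X},
\[
\sum_{i\ge1}\Prob(K_i\in B,\ K_i>n/2)\le C\sum_{k\in B,\ k\le n}(n-k+1)^{-1/2}=o(\sqrt n).
\]
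So for some $i\le\varepsilon\sqrt n$ the summand on the left is $o(1)$. For this $i$, Lemma~\ref{lem:gw}(iv) gives $\Prob(K_i<(1-\varepsilon)n)\le C\sqrt\varepsilon$. Hence
\[
H_n\ge(1-C\sqrt\varepsilon-o(1))(h-\varepsilon)(1-\varepsilon)n .
\]
Let $\varepsilon\to0$.
\end{proof}

This proves Theorem~\ref{thm:spectrum}(a).

\subsection{The ordinary spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(b)]
Let $J$, $H_j$ and $h>0$ refer to walk equivalence. Fix $\eta\in(0,1/4)$ with $\eta\ln16<h/3$, and put $c=h\eta/6$. At most $e^{cn}$ polynomials have probability larger than $e^{-cn}$. So it suffices to show that $\Prob(P_{T_n}\in\mathcal S)\to0$ for any fixed sets $\mathcal S=\mathcal S_n$ of at most $e^{cn}$ polynomials.

Walk down from the root, always entering the leftmost branch of largest size, until a node $u$ of size at most $\eta n$ is reached. Let $v_1,\dots,v_\ell$ be the nodes before $u$, and put $t=T_n[u]$. Let $\Gamma$ be $T_n$ with $t$ removed and its position marked. Given $\Gamma$, the tree $t$ is distributed as $T_j$, where $j=|t|$. Let $P^*$, $Q^*$ and $R^*=Q^*/P^*$ be the polynomials and the resolvent of $\Gamma$, rooted at $v_\ell$.

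\emph{Step 1: $j\ge\eta n/3$ with high probability.}
Suppose that a tree of large size $k$ has at most $\ln^2k$ branches, all of size at most $k/3$. Then two of them have size at least $k/(3\ln^2k)$. By Lemma~\ref{lem:gw}(i) and (iii), the probability that all branches of $T_k$ have size at most $k/3$ is therefore $\mathcal O(k^{-1}\ln^2k)$. Since $\E Y_{n,\eta n}=\mathcal O(\sqrt n)$, with high probability no node of size larger than $\eta n$ has this property. In particular $v_\ell$ does not.

\emph{Step 2: reduction to the resolvent of $\Gamma$.}
Expanding the determinant along the edge $uv_\ell$ gives
\[
P_{T_n}=P_tP^*-Q_tQ^* .
\]
Let $\mathcal R$ be the set of all rational functions $(P_s-P_{s'})/(Q_s-Q_{s'})$, where $s,s'$ are trees of size at most $\eta n$ with $Q_s\ne Q_{s'}$. Then $|\mathcal R|\le16^{\eta n}$. If two choices of $t$ with different resolvents give the same $P_{T_n}$, then the identity above shows that $R^*\in\mathcal R$.

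Now condition on a value of $\Gamma$ with $R^*\notin\mathcal R$ and $j\ge\eta n/3$. Then $P_{T_n}$ determines $R_t$. So $P_{T_n}\in\mathcal S$ forces $R_t$ into a fixed set of at most $e^{cn}\le e^{hj/2}$ functions. This has probability at most
\[
\Prob\big(J(T_j)<3hj/4\big)+e^{-hj/4},
\]
which tends to zero by Lemma~\ref{lem:alln}. It remains to show that $\Prob(R^*\in\mathcal R)\to0$.

\emph{Step 3: $R^*\notin\mathcal R$ with high probability.}
Fix $0<\varepsilon<\eta/2$. Call the branches of the nodes $v_i$ that the walk does not enter \emph{side trees}, and call a side tree \emph{big} if its size is at least $\varepsilon n$. By Lemma~\ref{lem:gw}(i), the expected number of nodes among $v_1,\dots,v_\ell$ and in the side trees that are not big is at most
\[
C\sqrt{\varepsilon n}\;\E Y_{n,\eta n}\le C\sqrt{\varepsilon/\eta}\;n .
\]
Hence, with probability at least $1-C\sqrt{\varepsilon/\eta}$, the big side trees $s_1,\dots,s_r$ have total size at least $n/2$. Condition on the walk, on the splits along it and on the side trees that are not big, in such a way that this event holds. Then $s_1,\dots,s_r$ are independent conditioned Galton--Watson trees, and $r\le1/\varepsilon$. The following estimates are uniform in the conditioning.

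Let $f_i$ be the forest of side trees at $v_i$. Define
\[
R^{(0)}=0,\qquad R^{(i)}=\frac1{z-R^{(i-1)}-R_{f_i}}.
\]
Then $R^{(i)}$ is the resolvent at $v_i$ of the tree formed by $v_1,\dots,v_i$ and their side trees, and $R^{(\ell)}=R^*$. If $f_i$ contains no big tree, then $R^{(i)}$ and $R^{(i-1)}$ have the same entropy. At each of the other steps, of which there are at most $1/\varepsilon$, apply Corollary~\ref{cor:add} with $k=n$. We use it first to add up the measures of the big trees in $f_i$, and then, if $i>1$, to add the measure of $R^{(i-1)}$. All entropies involved are $\mathcal O(n)$, so
\[
H(R^*)\ge\sum_{i=1}^rH_{|s_i|}-o(n).
\]

Let $\iota^*$ be minus the logarithm of the conditional probability of the observed value of $R^*$. Since $R^*$ is a function of $R_{s_1},\dots,R_{s_r}$, the difference $\sum_iJ(s_i)-\iota^*$ is nonnegative. By the last display its expectation is $o(n)$. Lemma~\ref{lem:alln} now gives $\iota^*\ge hn/3$ with probability $1-o(1)$. The conditional probability of $R^*\in\mathcal R$ is thus at most
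\[
o(1)+16^{\eta n}e^{-hn/3}=o(1).
\]
Therefore $\limsup_n\Prob(R^*\in\mathcal R)\le C\sqrt{\varepsilon/\eta}$, and we let $\varepsilon\to0$.
\end{proof}

\begin{example}
For Poisson offspring, $T_n$ has the shape of a uniformly random labelled tree, and its spectrum does not depend on the root. So all but $o(n^{n-2})$ of the labelled trees on $n$ vertices are cospectral with at most $e^{-cn}n^{n-2}$ labelled trees. In particular, any set of spectra that accounts for a fixed positive proportion of all labelled trees has exponential size.
\end{example}

\section{Conclusion and Open Problems}

For regular sources and acyclic congruences, the entropy rate determines the number of inequivalent fringe subtrees to first order whenever it is positive. When it is zero, we only obtain the bound $o(ny(\ln n))$. Our results do not cover the binomial model or the depth-centric sources mentioned in \cite{SLW}.

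We have not computed $h_{\mathrm{sp}}$. For the ordinary spectrum, which is not a congruence, we proved that the entropy has order $n$, but not that it has a rate. It would be interesting to know whether this rate exists and equals $h_{\mathrm{sp}}$. We also leave open whether Theorem~\ref{thm:spectrum} holds for binary search trees and for uniformly random unlabelled trees.

\end{document}
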